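# Which Feature Context Effects Are Rational?

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear context logit (LCL) lets a chooser's preferences shift with the mean features of the choice set. We ask which of these shifts could instead come from a population whose members all have fixed preferences. We first characterize every rational choice rule that depends on a choice set only through its proportions. No LCL with a nonzero context effect matrix $A$ is among them.

Some LCLs come much closer than others. When utilities have scale $\varepsilon$, the distance to rationality is $\Theta(\varepsilon^2)$ if $A+A^T$ is negative semidefinite and $\Theta(\varepsilon)$ otherwise. The antisymmetric part of $A$ can be imitated by rational choosers, although not by any mixed logit. We also find the number of items up to which the LCL is exactly rational. It has order $\varepsilon^{-1/2}$, $\varepsilon^{-2/3}$, or $\varepsilon^{-1}$, with sharp constants in the first two cases, and it falls to $\log(1/\varepsilon)$ when the base preferences are fixed and nonzero.

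## 1 Introduction

People's choices often appear to depend on the other options they are offered. There are two quite different explanations. The options may change what each person wants. Alternatively, everyone may have a fixed ranking, and the dependence may arise from averaging over people. The distinction matters for recommendation and product design, since only under the first explanation can adding an option raise the sales of another.

Tomlinson and Benson [15] introduced the linear context logit to learn context effects from data. Its preference vector is $\theta+Ax_C$, where $x_C$ is the mean feature vector of the choice set. The mean comes from their assumption that each item's influence is *diluted* in larger sets. They read negative diagonal entries of $A$ as similarity effects and positive ones as attraction effects, and they contrast these individual-level effects with the aggregate effects of mixed logit. They also derive the LCL from random utilities, but those utilities depend on the choice set. This leaves open whether a fitted $A$ rules out the second explanation.

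**The present work: rational imitation of context effects.** We show that the answer is governed by the quadratic form of $A$. Define
$$\lambda=\max_{|v|=1}v^TAv,\qquad \omega=\max\{|Av| : |v|\le 1,\ v^TAv=0\}.$$
For $A\neq0$ and $\varepsilon\to0$, our results are as follows.

| Parameters | Kind of effect | Distance to rationality | Largest rational universe size |
|---|---|---|---|
| $(\varepsilon\theta,\varepsilon A)$ | attraction: $\lambda>0$ | $\Theta(\varepsilon)$ | $\sim\frac{\pi e}{4}(\lambda\varepsilon)^{-1/2}$ |
| $(\varepsilon\theta,\varepsilon A)$ | rotation: $\lambda\le0<\omega$ | $\Theta(\varepsilon^2)$ | $\sim5.32\ldots(\omega\varepsilon)^{-2/3}$ |
| $(\varepsilon\theta,\varepsilon A)$ | similarity: $\lambda\le0=\omega$ | $\Theta(\varepsilon^2)$ | $\Theta(\varepsilon^{-1})$ |
| $(\theta,\varepsilon A)$, $\theta\ne0$ | any | $\Theta(\varepsilon)$ | $\Theta(\log(1/\varepsilon))$ |

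The first three rows describe an LCL whose Gumbel noise has scale $1/\varepsilon$. Antisymmetric matrices belong to the second row, and symmetric negative semidefinite matrices to the third. The last row reflects the fact that $x_C$ gives full weight to items almost nobody wants. We show that a weighted mean repairs this.

**Additional related work.** Logits with set-dependent utilities are known to be capable of violating rationality [5], and regularity violations in data are discussed in [16]. When choice sets depend on the chooser, rational populations can produce any choice probabilities at all [16, 17]. We therefore take choice sets to be exogenous. We know of no earlier result on which LCLs are rational or how far the others are from it.

Mixed logit can approximate general random utility models [9]. It has been axiomatized through social surplus [11] and, for linear utilities, through separability [13]. Our characterization uses dilution and gives a strictly larger class. The closest idea to our constructions is the small-variance expansion of mixed logit by Salanié and Wolak [12], which produces share-weighted feature means. It underlies the symmetric half of Lemma 2, while the antisymmetric half uses a race of clocks in the sense of [7]. Studying alternating derivatives through inverse Laplace transforms is also classical; see [14].

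## 2 Discrete Choice Background

A *universe* $\mathcal X$ is a set of $N$ items with features $x_i$ in the closed unit ball of $\mathbb R^d$. Different items may have the same features. The LCL with parameters $(\theta,A)$ selects $i$ from $C\subseteq\mathcal X$ with probability
$$\Pr(i,C)=\frac{\exp([\theta+Ax_C]^Tx_i)}{\sum_{j\in C}\exp([\theta+Ax_C]^Tx_j)},\qquad x_C=\frac1{|C|}\sum_{j\in C}x_j.$$
The case $A=0$ is the multinomial logit (MNL). A *mixed logit* is a mixture of logits whose utilities are arbitrary functions of an item's own features.

Choice probabilities are *rational* on $\mathcal X$ if there is one random ranking of $\mathcal X$ such that $\Pr(i,C)$ is always the probability that $i$ is ranked first in $C$. Falmagne [2] proved that this holds if and only if all the Block–Marschak sums [1]
$$K(i,C)=\sum_{C\subseteq C'\subseteq\mathcal X}(-1)^{|C'\setminus C|}\Pr(i,C'),\qquad i\in C,$$
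are nonnegative. In that case, $K(i,C)$ is the probability that the items ranked above $i$ are exactly those outside $C$.

We use two measures of rationality.

- The *distance* $\delta(\theta,A)$ is the least $\delta$ such that, on every universe, some rational model is within total variation $\delta$ of the LCL on every choice set.
- The *capacity* $N^*(\theta,A)$ is the largest $N$ such that the LCL is rational on every universe of $N$ items. Rationality passes to smaller universes by restriction.

All measures on features below are finitely supported, except for weak limits. We write $n(f)=\int f\,dn$, with $|n|$ for the mass of a positive measure and $\mu(n)$ for its mean. The point mass at $x$ is $\delta_x$. If $n_C=\sum_{j\in C}\delta_{x_j}$, then $\Pr(i,C)=q_i(n_C)$, where
$$q_i(n)=\Big(\int\exp\big((x-x_i)^T[\theta+A\mu(n)]\big)\,dn(x)\Big)^{-1}.\tag{1}$$
Implicit constants may depend on $\theta$, $A$, and $d$.

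**Example.** Three cafés have ratings $1,0,-1$. Take $\theta=2$ and the similarity effect $A=-1$. From the first two, the best café is chosen with probability $e^{1.5}/(e^{1.5}+1)\approx0.82$. From all three, it is chosen with probability $e^2/(e^2+1+e^{-2})\approx0.87$. No distribution over rankings does this. The third café attracts very few customers, but it moves the mean a long way.

## 3 Rationality of Diluted Choice Rules

Fix $m$ feature vectors, which we call *types*. A choice set is then a vector of counts $n\in\mathbb N^m$. For $n_a\ge1$, a *choice rule* specifies the probability $q_a(n)$ of selecting a given item of type $a$, with $\sum_an_aq_a(n)=1$.

The rule is *diluted* if $kq_a(kn)=q_a(n)$ for all integers $k\geq1$. In words, the shares of the types depend only on their proportions. A diluted rule extends by homogeneity to vectors $n$ with entries in $\mathbb Q$. Examples include the LCL, the decomposed LCL of [15], and any logit whose utilities depend on the choice set through averages.

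**Theorem 1.** *A diluted rule is rational on every finite universe if and only if, for each type $a$, there is a random vector $W\in[0,\infty]^m$ with $W_a=1$ such that*
$$q_a(n)=\mathrm E\,\frac1{n^TW}\qquad\text{whenever }n_a\ge1.\tag{2}$$
*Here $0\cdot\infty=0$.*

Thus each type, viewed alone, must follow a mixed logit, with zero and infinite weights allowed. The law of $W$ may differ from one type to another.

*Proof.* Put $f(n)=q_a(n+e_a)$, so that $f(0)=1$. Over all universes, the Block–Marschak inequalities for type $a$ say exactly that every alternating mixed difference of $f$ on $\mathbb N^m$ is nonnegative. By the multivariate Hausdorff moment theorem [6], this holds if and only if $f(n)=\mathrm E\prod_bV_b^{n_b}$ for a random $V\in[0,1]^m$. The law of $V$ is then unique.

Given (2), take $V_b=e^{-tW_b}$, where $t$ is an independent unit exponential.

Conversely, suppose $V$ exists. Since $f(\ell e_a)=1/(\ell+1)$, the coordinate $V_a$ is uniform. Set $t=-\log V_a$ and $W_b=-(\log V_b)/t$. Let $M$ be the law of $(t,W)$ multiplied by $e^t$, so that
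$$q_a(n)=\int e^{-t\,n^TW}\,dM.$$
By dilution, $k$ times the image of $M$ under $t\mapsto kt$ also represents $q_a$. Uniqueness gives
$$M((0,r]\times H)=k\,M((0,r/k]\times H)$$
for all $k$, $r$, and Borel sets $H$. Hence $M((0,r]\times H)=rM((0,1]\times H)$ for $r\in\mathbb Q_{>0}$. So $M$ is the product of Lebesgue measure and a probability law for $W$. Integrating out $t$ gives (2). ∎

A rational model that approximates a diluted rule need not be diluted itself. However, we lose nothing by requiring it to be.

**Lemma 1.** *Suppose a diluted rule $q$ is within $\delta$ of a rational model on each finite universe. Then it is within $\delta$ of a single diluted rule that is rational on all of them.*

*Proof.* Let $\mathcal R$ be the set of rules that are rational on all universes and within $\delta$ of $q$ on all choice sets. It is convex and compact in the product topology. It is also nonempty: take approximations on growing universes, symmetrize them over items of the same type, and pass to a convergent subsequence.

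The maps $(T_kq')(n)=kq'(kn)$ are continuous, affine, and commuting. They fix $q$ and do not increase distance. They also preserve rationality, since we can replace each item by $k$ copies and rank items by their best copies. By the Markov–Kakutani theorem, commuting continuous affine self-maps of a compact convex set have a common fixed point. This fixed point is the required rule. ∎

## 4 Distance of the LCL from Rationality

**Theorem 2.** *Let $A\ne0$.*

1. *For every $\theta$, $\delta(\theta,A)>0$. In particular, $N^*(\theta,A)$ is finite.*
2. *As $\varepsilon\to0$, $\delta(\varepsilon\theta,\varepsilon A)$ is $\Theta(\varepsilon)$ if $\lambda>0$ and $\Theta(\varepsilon^2)$ if $\lambda\le0$.*
3. *If $\theta\ne0$, then $\delta(\theta,\varepsilon A)=\Theta(\varepsilon)$.*
4. *Mixed logits can approximate the LCL $(\varepsilon\theta,\varepsilon A)$ within $o(\varepsilon)$ on all choice sets if and only if $A$ is symmetric and negative semidefinite.*

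The $O(\varepsilon^2)$ bound comes from an explicit population. Given item weights $w_j>0$, let $w(C)=\sum_{j\in C}w_j$ and $m_C=\sum_{j\in C}w_jx_j/w(C)$. The *weighted LCL* chooses $i$ with probability proportional to $w_i\exp(\varepsilon x_i^TAm_C)$.

**Lemma 2.** *If $\lambda\le0$, the weighted LCL is within $O(\varepsilon^2)$ of a rational model, uniformly over universes and weights.*

*Proof.* The weighted LCL has probabilities
$$\frac{w_i}{w(C)}\big[1+\varepsilon(x_i-m_C)^TAm_C+O(\varepsilon^2)\big].\tag{3}$$
The first-order term is linear in $A$, and mixtures of rational models are rational. Since $\lambda\le0$, the matrix $A$ is an average of finitely many matrices of two kinds: $-vv^T$, and $c(vv'^T-v'v^T)$ with $c>0$ and $v,v'$ orthonormal. It suffices to treat each kind.

Let $\beta(t)\in\mathbb R^d$ be a smooth stationary random path with $|\beta|+|\beta'|\le3/4$. Give item $j$ the clock
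$$\Lambda_j(t)=w_je^t\big(1+x_j^T\beta(t)\big),\qquad t\in\mathbb R,$$
which increases strictly from $0$ to $\infty$. Rank the items by the times at which their clocks reach independent unit exponential thresholds. This ranking does not depend on $C$. By stationarity, $i$ is first in $C$ with probability
$$\mathrm E\int_{\mathbb R}\Lambda_i'(t)\,e^{-\sum_{j\in C}\Lambda_j(t)}\,dt=\frac{w_i}{w(C)}\,\mathrm E\,\frac{1+x_i^T(\beta(0)+\beta'(0))}{1+m_C^T\beta(0)}.$$

For $A=-vv^T$, take $\beta\equiv\pm\sqrt\varepsilon\,v$ with a fair sign. The last expectation is
$$\frac{1-\varepsilon(x_i^Tv)(m_C^Tv)}{1-\varepsilon(m_C^Tv)^2},$$
which matches (3).

For $A=c(vv'^T-v'v^T)$, put $\rho=4c\varepsilon$ and take
$$\beta(t)=\rho\,(v\cos\psi+v'\sin\psi),\qquad\psi=\frac{t}{2\rho}+\psi_0,$$
with a uniform phase $\psi_0$. Then $|\beta'|=1/2$, $\mathrm E\beta=\mathrm E\beta'=0$, and $\mathrm E\,\beta'\beta^T=-\varepsilon A$. The expectation is therefore $1+\varepsilon x_i^TAm_C+O(\varepsilon^2)$. This matches (3) because $m_C^TAm_C=0$. ∎

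*Proof of Theorem 2.* **Upper bounds.** In parts 2 and 3, the LCL is within $O(\varepsilon)$ of an MNL. If $\lambda\le0$, apply Lemma 2 with $w_j=e^{\varepsilon\theta^Tx_j}$. Then $m_C=x_C+O(\varepsilon)$, which gives the $O(\varepsilon^2)$ bound in part 2.

**A concavity test.** Fix finitely many types, including the origin, and let $F(p)$ be (1) for an item at the origin. By Lemma 1 and Theorem 1, there is a function $\tilde F(p)=\mathrm E[1/p^TW]$ with
$$|F(p)-\tilde F(p)|\le\delta/p(\{0\})\tag{4}$$
at every probability vector $p$ with entries in $\mathbb Q_{>0}$. If $\tilde F\equiv0$, then (4) already bounds $\delta$ below by a constant. Otherwise $1/\tilde F$ is concave, because Cauchy–Schwarz expresses it as a minimum of linear functions:
$$1/\tilde F(p)=\min\{\mathrm E[\phi^2\,p^TW]:\mathrm E\phi=1\}.$$

Fix a unit vector $v$ with $Av\ne0$. Let $z$ be a signed measure with $z(1)=0$ and $z(x)=v$, and put $\eta=\theta+A\mu(p)$. The second derivative of $1/F$ at $p$ along $z$ is
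$$2z\big((x^TAv)e^{x^T\eta}\big)+p\big((x^TAv)^2e^{x^T\eta}\big).$$
Choose $p$ with $\eta\ne0$. The function $(x^TAv)e^{x^T\eta}$ is not affine, so we can choose $z$ to make the first term positive. Perturb $p$ slightly so that it charges the origin and the support of $z$. Then $1/F$ is not concave. By continuity, midpoint concavity fails at three points where (4) applies, which proves part 1.

For parameters $(\theta,\varepsilon A)$,
$$1/F(p)=p(e^{x^T\theta})+\varepsilon\,p\big(x^TA\mu(p)\,e^{x^T\theta}\big)+O(\varepsilon^2).$$
The first term is linear in $p$. If $\theta\neq0$, the coefficient of $\varepsilon$ is not concave, by the same choice of $z$ with $\eta=\theta$. For parameters $(\varepsilon\theta,\varepsilon A)$,
$$1/F(p)=1+\varepsilon\,\mu(p)^T[\theta+A\mu(p)]+O(\varepsilon^2),\tag{5}$$
and the coefficient of $\varepsilon$ is not concave if $\lambda>0$. In both cases, midpoint concavity fails by $\Omega(\varepsilon)$ at three fixed points. So (4) gives $\delta=\Omega(\varepsilon)$.

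**A fourth-order test.** We next show that $\delta(\varepsilon\theta,\varepsilon A)=\Omega(\varepsilon^2)$ for every $A\neq0$. Put $v'=Av/|Av|$ and
$$z_1=b(\delta_v-\delta_0),\qquad z_2=b(\delta_{v'}+\delta_{-v'}-2\delta_0).$$
Let $p$ be uniform on the points involved. Choose $b\in\mathbb Q_{>0}$ small enough that $p+sz_1+tz_2$ is positive for $s,t\in[0,4]$. On this square,
$$\tilde F=\int\frac{d\nu}{1+sh_1+th_2},\qquad h_\ell=\frac{z_\ell^TW}{p^TW},$$
where $\nu$ is the law of $W$ weighted by $1/p^TW$. The denominators lie between two positive constants.

Write $\Delta_s,\Delta_t$ for unit forward differences at $(0,0)$. Each difference is an average of the corresponding derivative. Hence $\Delta_s^4\tilde F\asymp\int h_1^4\,d\nu$, $\Delta_t^2\tilde F\asymp\int h_2^2\,d\nu$, and $\Delta_s^2\Delta_t\tilde F=O(\int h_1^2|h_2|\,d\nu)$. By Cauchy–Schwarz,
$$(\Delta_s^2\Delta_t\tilde F)^2=O\big(\Delta_s^4\tilde F\cdot\Delta_t^2\tilde F\big).$$

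For the LCL, (5) gives $\Delta_s^4F=O(\varepsilon^2)$. Since $z_2$ annihilates affine functions, $1/F$ is affine in $t$ with slope
$$\tfrac12\varepsilon^2z_2\big((x^T[\theta+A\mu(p)+sbAv])^2\big)+O(\varepsilon^3).$$
Therefore $\Delta_t^2F=O(\varepsilon^4)$ and $\Delta_s^2\Delta_tF=-2b^3|Av|^2\varepsilon^2+O(\varepsilon^3)$. If $\delta=o(\varepsilon^2)$ along some sequence, then (4) would give $\varepsilon^4=O(\varepsilon^2)\cdot o(\varepsilon^2)$, a contradiction. Parts 2 and 3 follow.

**Mixed logit.** If $A$ is symmetric and negative semidefinite, Lemma 2 uses only constant paths, and its population is a mixed logit. Conversely, part 2 shows that $\lambda\le0$ is necessary.

To see that symmetry is necessary, we use the classical integrability property of logit mixtures [8]. For a mixed logit, the form $\sum_aq_a(n)\,dn_a$ is an average of the exact forms $d\log(n^TW)$, so it integrates to zero around every loop. For the LCL, this form is
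$$d\log|n|+\varepsilon[\theta+A\mu]^Td\mu+O(\varepsilon^2).$$
Take types whose convex hull has interior. If $A$ is not symmetric, some fixed loop has $\oint(A\mu)^Td\mu\ne0$. Approximation bounds extend from choice sets to all positive $n$ by homogeneity and continuity, so the error is $\Omega(\varepsilon)$. ∎

## 5 Exact Rationality of the LCL

Let $\gamma_0\approx6.3297$ be the first positive zero of $\sum_{\ell\ge0}(-\gamma)^\ell/(3\ell)!$. Alternating-series bounds show that this function is strictly decreasing on $[0,7]$ and negative at $7$.

**Theorem 3.** *Let $A\ne0$ and $\varepsilon\to0$.*

1. *If $\lambda>0$, then $N^*(\varepsilon\theta,\varepsilon A)\sim\frac{\pi e}{4}(\lambda\varepsilon)^{-1/2}$.*
2. *If $\lambda\le0<\omega$, then $N^*(\varepsilon\theta,\varepsilon A)\sim\frac e3(32\gamma_0)^{1/3}(\omega\varepsilon)^{-2/3}$.*
3. *If $\lambda\le0=\omega$, then $N^*(\varepsilon\theta,\varepsilon A)=\Theta(1/\varepsilon)$.*
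4. *If $\theta\ne0$, then $N^*(\theta,\varepsilon A)=\Theta(\log(1/\varepsilon))$.*

The obstacle is that $K(i,C)$ can be exponentially smaller than its terms. We remove this cancellation with an exact formula (Lemma 3), estimate the formula (Lemma 4), and determine the sign of the estimate (Lemma 5). The parameters are $(\varepsilon\theta,\varepsilon A)$ until we reach part 4.

Fix $i\in C\subseteq\mathcal X$, and put $s=|C|$ and $k=N-s$. We may assume $k\ge1$. Let $p_C$ and $p'$ be the empirical feature distributions inside and outside $C$, and set
$$\tau=s\log(N/s)\le N/e,\qquad z_*=\tau(p_C-p').$$
For a probability measure $p$ and a complex measure $z$ with $z(1)=0$, write $Z=z(x)\in\mathbb C^d$ and define
$$D(\sigma)=\int e^{\varepsilon(x-x_i)^T[\theta+A\mu(p)+AZ/\sigma]}\,d(\sigma p+z),\qquad B(p,z)=\frac1{2\pi\mathrm i}\oint\frac{e^\sigma}{D(\sigma)}\,d\sigma.$$
Contours are sufficiently large circles unless stated otherwise. Note that $1/D(\sigma)=q_i(\sigma p+z)$.

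**Lemma 3.** *There is a random pair $(p,z)$, with total variation $\|z\|\le4N$, such that*
$$K(i,C)=\frac{(s-1)!\,k!}{N!}\,\mathrm E\,B(p,z).$$
*For an absolute constant $c$, every function $|f|\le1$, and $0\le\xi\le1/c$,*
$$\mathrm E\,e^{\xi|z(f)-z_*(f)|}\le c\,e^{c\xi^2N}.\tag{6}$$

*Proof.* Let $j$ range over the $k$ items outside $C$. Let $\partial_j$ differentiate in the direction $\delta_{x_j}$, and put $J(p)=(-1)^k(\prod_j\partial_j)q_i(p)/k!$.

Expand $q_i(p+z)=\sum_\ell F_\ell(z)$ into homogeneous polynomials. Then $1/D(\sigma)=\sum_\ell F_\ell(z)\sigma^{-\ell-1}$, so $B(p,z)=\sum_\ell F_\ell(z)/\ell!$. For $z_y=\sum_jy_j(p-\delta_{x_j})$, homogeneity gives
$$q_i\Big(p-\sum_jy_j\delta_{x_j}\Big)=\sum_\ell F_\ell(z_y)\Big(1-\sum_jy_j\Big)^{-\ell-1}.$$
The coefficient of $\prod_jy_j$ on the left is $k!J(p)$. Each squarefree monomial of degree $k-\ell$ in the last factor has coefficient $k!/\ell!$. Hence $J(p)$ is the sum of the coefficients of all squarefree monomials in $y\mapsto B(p,z_y)$.

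Let $\zeta_j=2e^{\mathrm i\phi_j}$ be independent, where $\phi_j$ has density $(1+\cos\phi)/2\pi$. Then $\mathrm E\zeta_j=1$ and $\mathrm E\zeta_j^\ell=0$ for $\ell\ge2$. Taking expectations therefore selects exactly the squarefree monomials:
$$J(p)=\mathrm E\,B(p,z_\zeta).\tag{7}$$

For $u\in[0,1]^k$, let $n_u=n_C+\sum_ju_j\delta_{x_j}$. Writing differences as integrals of derivatives gives
$$K(i,C)=k!\int\frac{J(n_u/|n_u|)}{|n_u|^{k+1}}\,du=\int\!\!\int_0^\infty t^ke^{-t|n_u|}J(n_u/|n_u|)\,dt\,du.$$
The weight $t^ke^{-t|n_u|}$ has total mass $\int_0^\infty e^{-st}(1-e^{-t})^kdt=(s-1)!\,k!/N!$. Draw $(t,u)$ from the normalized weight, independently of $\zeta$, and set $p=n_u/|n_u|$ and $z=z_\zeta$. This proves the identity and the bound on $\|z\|$.

For (6), put $g=f-p'(f)$, so that $\sum_jg(x_j)=0$. Then
$$z(f)-z_*(f)=\sum_j(\zeta_j-1)(p(f)-f(x_j))+(k-t|n_u|)\,p(g)+(st-\tau)\,p_C(g)+\sum_jtu_j\,g(x_j).$$
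We consider the four terms in order.

- Given $u$, the first is a sum of bounded, independent, centered variables.
- Given $u$, the variable $t|n_u|$ is distributed as a sum of $k+1$ independent unit exponentials.
- The marginal law of $st$ is that of $\sum_{\ell=s}^N(s/\ell)E_\ell$ for independent unit exponentials $E_\ell$. Its mean is within $1$ of $\tau$.
- Given $t$, the $tu_j$ are i.i.d. unit exponentials conditioned to be at most $t$. The last sum is therefore conditionally centered.

Up to bounded factors and shifts, each term is thus a sum of at most $N$ conditionally independent centered variables with uniformly exponential tails. Each satisfies (6), and Hölder's inequality combines them. ∎

Our estimates use the quantities
$$\alpha=-\varepsilon Z^TAZ,\qquad\gamma=\tfrac12\varepsilon^2z\big(((x-x_i)^TAZ)^2\big),\qquad\Gamma=\varepsilon^2N|AZ|^2,$$
which satisfy $\gamma=O(\Gamma)$ when $\|z\|\le4N$. They also use the entire function
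$$\Phi(\alpha,\gamma)=\frac1{2\pi\mathrm i}\oint\frac{e^\sigma\,d\sigma}{\sigma-\alpha/\sigma+\gamma/\sigma^2}.$$
Expanding in $1/\sigma$ gives $\Phi(\alpha,0)=\cosh\sqrt\alpha$ and $\Phi(0,\gamma)=\sum_\ell(-\gamma)^\ell/(3\ell)!$. When $\lambda\le0$, we put $S=-(A+A^T)/2$ and $Y=\sqrt\varepsilon\,S^{1/2}Z$, so that $\alpha=Y^TY$.

**Lemma 4.** *Suppose $\varepsilon\le1$, $\|z\|\le4N$, and $\varepsilon N\le M$ for a constant $M$.*

1. *If $\alpha$ and $\Gamma$ are bounded and $\varepsilon(1+|Z|)\to0$, then $B=\Phi(\alpha,\gamma)+o(1)$, uniformly.*
2. *Suppose $\lambda\le0$. There is a constant $c=c(\theta,A,M)$ such that, whenever $L\ge1$ and*
$$\kappa:=c\Big(\varepsilon(N+L)+\frac{\Gamma}{(|Y|+L)^2}\Big)\le\frac12,$$
*we have $|B-\cosh\sqrt\alpha|\le2\kappa\,e^{|Y|+L}$.*

*Proof.* For $|\sigma|\ge1$, the exponent in $D$ is $O(\varepsilon+\varepsilon|AZ|/|\sigma|)$, which is bounded. Expand the exponential.

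- The constant and linear terms give $\sigma-\alpha/\sigma+O(\varepsilon|\sigma|+\varepsilon|Z|)$.
- The higher terms, integrated against $\sigma p$, give $O(\varepsilon|\sigma|+\varepsilon|Z|)$.
- The quadratic term against $z$ gives $\gamma/\sigma^2+O(N\varepsilon^2(1+|Z|))$.
- The remaining terms against $z$ give $O(N\varepsilon^3+\varepsilon|Z|\Gamma/|\sigma|^2)$.

Consequently,
$$D(\sigma)=\sigma-\frac\alpha\sigma+\frac\gamma{\sigma^2}+O\Big(\varepsilon|\sigma|+\varepsilon|Z|\Big(1+\frac\Gamma{|\sigma|^2}\Big)\Big).$$
In part 1, $D$ has no zeros on or outside some fixed large circle, and the error tends to zero on that circle. The claim follows.

For part 2, let $D_0=\sigma-\alpha/\sigma$ and $R=|Y|+L$. Since $|\alpha|\le|Y|^2$, we have $|D_0|\ge|\sigma|-|Y|\ge1$ for $|\sigma|\ge R$. Also $\varepsilon|Y|=O(\varepsilon N)$. So $|D-D_0|\le\kappa|D_0|$ for $|\sigma|\geq R$, and $|D-D_0|\le\kappa$ on $|\sigma|=R$. We may therefore integrate over this circle, where $|1/D-1/D_0|\le2\kappa/|D_0|^2$. By Parseval's identity,
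$$\frac1{2\pi}\oint\frac{|d\sigma|}{|D_0|^2}=\frac{1}{R(1-|\alpha|^2/R^4)}\le\frac1{R-|Y|}\le1.$$
Since $|e^\sigma|\le e^R$, the bound follows. ∎

**Lemma 5.** *If $\alpha\ge0$ and $\gamma<\gamma_0$, then $\Phi(\alpha,\gamma)>0$.*

*Proof.* The function $y(t)=\Phi(0,\gamma t^3)$ is positive on $[0,1]$ and has Laplace transform $(\sigma+\gamma/\sigma^2)^{-1}$. Expanding the integrand of $\Phi$ in $\alpha$ gives
$$\Phi(\alpha,\gamma)=y(1)+\sum_{\ell\ge1}\alpha^\ell\,\big(1^{*\ell}*y^{*(\ell+1)}\big)(1)>0,$$
where $*$ is convolution on $[0,\infty)$. ∎

*Proof of Theorem 3.* By Lemma 3, $K(i,C)$ has the sign of $\mathrm EB$. A subscript $*$ denotes a quantity evaluated at $z_*$. By (6), the first and second moments of $z$ differ from those of $z_*$ by $O(\sqrt N)$ in $L^2$.

**Attraction (part 1).** Suppose $N=O(\varepsilon^{-1/2})$. Then $\alpha$ is bounded, $\Gamma\to0$, and $\alpha-\alpha_*\to0$ in probability. Lemma 4 gives $\mathrm EB=\cosh\sqrt{\alpha_*}+o(1)$, uniformly over $\mathcal X$, $C$, and $i$.

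Since $|Z_*|\le2N/e$, we have $\alpha_*\ge-\lambda\varepsilon(2N/e)^2$. Equality holds asymptotically if $s\sim N/e$, the items of $C$ lie at a unit vector $v$ with $v^TAv=\lambda$, and all other items lie at $-v$. The first sign change therefore occurs at $2N\sqrt{\lambda\varepsilon}/e=\pi/2+o(1)$, as claimed.

**A common bound for $\lambda\le0$.** Put $r=|Y_*|=\sqrt{\alpha_*}$ and $\Delta=|Y-Y_*|$. For $\varepsilon N\le1$ and small $\varepsilon$, (6) gives $\mathrm Ee^{4\Delta}=O(1)$ and $\mathrm E\Delta^2=O(\varepsilon N)$. The gradient of $Y\mapsto\cosh\sqrt{Y^TY}$ has norm at most $\sinh|Y|$. So, provided $\kappa\le1/2$ always holds,
$$|\mathrm EB-\cosh r|\le e^r\,\mathrm E\big[(\Delta+2\kappa e^L)e^\Delta\big].\tag{8}$$

**Rotation (part 2).** Suppose $N=O(\varepsilon^{-2/3})$. Then $\Gamma$ is bounded, so a large constant $L$ ensures $\kappa\le1/2$ for small $\varepsilon$. Consider any sequence of configurations with $\varepsilon\to0$. After passing to a subsequence, either $r\to\infty$ or $r$ converges.

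If $r\to\infty$, then $\kappa\to0$ in probability, and (8) shows that $\mathrm EB>0$ eventually.

If $r$ converges, then $\alpha-\alpha_*\to0$ and $\gamma-\gamma_*\to0$ in probability. Also $B=O(e^\Delta)$ is uniformly integrable. Lemma 4 gives
$$\mathrm EB=\Phi(r^2,\gamma_*)+o(1).$$
Pass to a further subsequence along which $\varepsilon^{2/3}\tau\to T$ and $x_i,p_C,p'$ converge, the last two weakly. Keep the same names for the limits. Then $\varepsilon^{2/3}Z_*\to V=T(\mu(p_C)-\mu(p'))$, and $V^TAV=-\lim\varepsilon^{1/3}r^2=0$. The terms of $\gamma_*$ involving $x_i$ therefore vanish in the limit, leaving
$$\lim\gamma_*=\tfrac12T\,(p_C-p')\big((x^TAV)^2\big).$$

If $AV=0$, this is zero. Otherwise $v=V/|V|$ and $v'=Av/|Av|$ are orthonormal, and $|Av|\le\omega$. With $b=v^T\mu(p_C)$, we have $|V|\le T(1+b)$ and $p_C((x^Tv')^2)\le1-b^2$. Hence
$$\lim\gamma_*\le\tfrac12T^3\omega^2(1+b)^2(1-b^2)\le\tfrac{27}{32}T^3\omega^2.$$
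Since $\tau\le N/e$, Lemma 5 shows that all $K(i,C)$ are eventually positive if
$$\limsup\ \tfrac{27}{32}\,\omega^2\varepsilon^2(N/e)^3<\gamma_0.\tag{9}$$

For the converse, take a unit vector $v$ with $v^TAv=0$ and $|Av|=\omega$, and let $v'=Av/\omega$. Let $s\sim N/e$ be even. Split $C$ equally between $\frac12v\pm\frac{\sqrt3}2v'$, and put all other items at $-v$. Then $r=0$ and $\gamma_*=\frac{27}{32}\omega^2\varepsilon^2\tau^3$. So $K(i,C)<0$ eventually if the quantity in (9) tends to a limit in $(\gamma_0,7)$. Solving for $N$ proves part 2.

**Similarity (part 3).** The condition $\omega=0$ says that $\ker S\subseteq\ker A$. Hence $|AZ|=O(|S^{1/2}Z|)$ and $\Gamma=O(\varepsilon N|Y|^2)$. Taking $L=1$ gives $\kappa=O(\varepsilon N)$, so the right side of (8) is $O(\sqrt{\varepsilon N})\,e^r$. Since $\cosh r\ge e^r/2$, all $K(i,C)$ are positive when $\varepsilon N$ is below a small constant.

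For the converse, fix constants $M,b>0$ and a unit vector $v$ with $Av\ne0$, and let $v'=Av/|Av|$. Take $N=4\lfloor M/(4\varepsilon)\rfloor$ and $s=N/2$. Split $C$ equally between $b\sqrt\varepsilon\,v\pm v'/2$, and put all other items at the origin.

The random measure of Lemma 3 is now $z=\Xi(p_C-\delta_0)$, where $\Xi=s\sum_j\zeta_j/|n_u|$. We have $|\Xi|\le N$, and (6) gives $\varepsilon\Xi\to T=\frac M2\log2$ in probability. Since $Z=\Xi b\sqrt\varepsilon\,v=O(\varepsilon^{-1/2})$, the first part of Lemma 4 applies:
$$\mathrm EB\to\Phi\big(-T^2b^2\,v^TAv,\ \tfrac18T^3b^2|Av|^2\big).$$
Choose $b$ to make the second argument $7$. The first argument is then $O(1/M)$. Since $\Phi(0,7)<0$, the limit is negative for large $M$.

**Fixed base preferences (part 4).** The parameters are now $(\theta,\varepsilon A)$. The MNL is generated by the Plackett–Luce ranking [10], which gives every ranking probability at least $e^{-2|\theta|N}/N!$. Each of its Block–Marschak sums is therefore at least $e^{-2|\theta|N}2^{-N}/N$. The context effect changes each sum by $O(2^N\varepsilon)$. Hence $N^*=\Omega(\log(1/\varepsilon))$.

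For the converse, fix a unit vector $v$ with $Av\ne0$ and a small real number $h$. Spread the $s$ items of $C$ equally over the $2d$ points $hv\pm e_\ell/2$, and put $s$ further items at the origin. Let $H(\xi)=p_C(e^{x^T(\theta+\xi Av)})$ and $H_0=H(0)$. Since $\theta\ne0$, we have $H_0>1$ for small $h$. After $u$ of the further items are added, item $i$ has probability
$$f(u)=\frac{e^{x_i^T(\theta+\xi Av)}}{sH(\xi)+u},\qquad\xi=\frac{\varepsilon hs}{s+u}.$$
Thus $K(i,C)=\mathcal Lf$, where $\mathcal Lf=\sum_{u=0}^s(-1)^u\binom suf(u)$.

Take $s=O(\log(1/\varepsilon))$. On the half-plane $\operatorname{Re}u\ge1-s$, we have $|\xi|\le\varepsilon s$ and $|sH_0+u|\ge s(H_0-1)$. A first-order expansion in $\xi$, followed by partial fractions, gives
$$f(u)=\frac{c_0\varepsilon}{s+u}+\frac{c_1}{sH_0+u}+\frac{c_2}{(sH_0+u)^2}+Q(u).$$
Here $c_1,c_2=O(1)$, the remainder $Q$ is holomorphic and $O(\varepsilon^2s/|s+u|^2)$, and
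$$c_0=h\,e^{x_i^T\theta}\Big[\frac{x_i^TAv}{H_0-1}-\frac{H'(0)}{(H_0-1)^2}\Big].$$
At $h=0$, the bracket is nonzero for some $i$, because $x_i^TAv$ is not constant on $C$. Fix that $i$ and a small $h$ whose sign makes $c_0<0$.

We evaluate $\mathcal L$ by the Nörlund–Rice method [3]. The elementary identity [4]
$$\mathcal L\frac1{b+u}=\frac{s!}{b(b+1)\cdots(b+s)}=:G(b)$$
gives $G(sH_0)\le(2/(1+H_0))^sG(s)$. Differentiating in $b$ shows that the double pole also contributes $O(G(sH_0))$. On the line $\operatorname{Re}u=1-s$, we have $|G(-u)|\le G(s-1)\le4G(s)$, so Cauchy's formula on that line gives $\mathcal LQ=O(\varepsilon^2s)\,G(s)$. Altogether,
$$\frac{K(i,C)}{G(s)}=c_0\varepsilon+O\Big(\Big(\frac2{1+H_0}\Big)^s\Big)+O(\varepsilon^2s).$$
This is negative when $s$ is a sufficiently large constant times $\log(1/\varepsilon)$. ∎

The weighted mean removes the collapse in part 4, however strong the base preferences are.

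**Proposition 1.** *Suppose $\lambda\le0$. There is a constant $c>0$, depending only on $A$, such that the weighted LCL is rational for all weights whenever $N\le c\,\varepsilon^{-2/3}$. If $\omega=0$, then $N\le c/\varepsilon$ suffices.*

*Proof.* The choice probabilities are $w_iq_i(\sum_{j\in C}w_j\delta_{x_j})$, where $q_i$ has parameters $(0,\varepsilon A)$. Integrating derivatives over $\prod_{j\notin C}[0,w_j]$ shows that it suffices to prove $J(p)>0$ for every $p$.

In (7), the measure $z_\zeta$ satisfies (6) with $z_*$ replaced by its mean, which is real. So (8) applies to $J(p)$. With $L=1$, we have $\kappa=O(\varepsilon N+\varepsilon^2N^3)$ in general and $\kappa=O(\varepsilon N)$ if $\omega=0$. Either way, $J(p)>0$ for small $c$. ∎

## 6 Discussion

Our results suggest reading a context effect matrix through its quadratic form. When utilities are small, a direction with $v^TAv>0$ is the only first-order departure from fixed preferences. A symmetric negative semidefinite matrix is, to first order, ordinary variation in taste. An antisymmetric part rules out mixed logit at this order but does not rule out rationality. A single off-diagonal entry, as in the constrained models of [15], always has $\lambda>0$.

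The same test covers the decomposed LCL of [15], with mixture weights $\pi_k$ and slope columns $A_k$. At utility scale $\varepsilon$, that model is within $O(\varepsilon^2)$ of an LCL whose matrix has columns $\pi_kA_k$. By Theorem 2, its distance to rationality is $O(\varepsilon^2)$ if this matrix has $\lambda\le0$, and $\Theta(\varepsilon)$ otherwise.

With fixed nonzero base preferences, every LCL effect is a first-order departure. Modelers who want the similarity effect to remain compatible with rationality can use the weighted LCL with $w_j=e^{\theta^Tx_j}$. Its log-likelihood is still concave in $A$ for fixed $\theta$, although it need not be jointly concave.

Our analysis has two limitations. The rates are asymptotic in $\varepsilon$, and they describe the worst universe, so a particular catalog of items may be better behaved. We have also not determined the leading constants in Theorem 2 or in parts 3 and 4 of Theorem 3.
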